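# On Chasing Nested Convex Sets on Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player in a metric space receives a decreasing sequence of closed convex sets, and must step into each one before seeing the next. We show that if the space is proper and geodesic and lies on a closed surface, then the player has a deterministic strategy whose competitive ratio depends only on the genus of the surface. Nothing is assumed about curvature, volume growth or smoothness. In particular, one constant serves for all weighted planar graphs, all polygonal domains with obstacles, and all complete Riemannian planes. No such uniform bound holds in dimension three. The sequence must also be decreasing: we construct a metric on the plane, with the usual topology and the usual convex sets, in which no deterministic strategy is competitive on arbitrary sequences of segments. So the Helly property, which Friedman and Linial proposed as a possible source of chaseability, does not imply it.

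## 1. Introduction

Let $(S,\rho)$ be a metric space. In a *chasing problem* a player starts at $p_0\in S$ and receives nonempty sets $F_1,\dots,F_n$, called *requests*. The player must choose $p_i\in F_i$ before seeing $F_{i+1}$, and pays $\sum\rho(p_{i-1},p_i)$. A strategy is *$C$-competitive* if it never pays more than $C$ times the least cost achievable with all requests known in advance. A family of sets is *chaseable* if it has a $C$-competitive strategy for some $C$. All strategies in this paper are deterministic. A set is *convex* if, together with $x$ and $y$, it contains every $z$ such that $\rho(x,z)+\rho(z,y)=\rho(x,y)$.

Friedman and Linial [13] proved that the convex sets of the Euclidean plane are chaseable, and conjectured the same for $\mathbf R^d$. In their Question 1.2 they asked which metric spaces have chaseable convex sets, and they suggested that a Helly-type property might be the reason.

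The conjecture was proved by Bubeck, Lee, Li and Sellke [8]. The best ratio in a $d$-dimensional normed space is now known to be of order $d$ [3], [11], [18]. The way to these results led through the *nested* case $F_1\supseteq F_2\supseteq\cdots$, in which the off-line cost is $\rho(p_0,F_n)$. It was first solved by Bansal *et al.* [4], with improvements in [2], [7], [10]. All these algorithms rely on the linear structure of the space. On the negative side, unions of two convex sets are not chaseable even on the line [9], and bounded doubling dimension does not make balls chaseable [17].

Our goal is to find how much of the planar theorem of [13] is due to planarity alone. A *geodesic* is a path whose length equals the distance between its ends. A space is *geodesic* if any two points are joined by a geodesic, and *proper* if its closed balls are compact. We say that $S$ *lies on a surface of Euler genus $g$* if there is a continuous injection of $S$ into a closed connected surface $\Sigma$ with $\dim H_1(\Sigma;\mathbf Z_2)=g$. The metric of $S$ need not be related to any metric on $\Sigma$.

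**Theorem 1.1.** *For every $g\ge0$ there is a constant $C_g$ with the following property. Let $S$ be a proper geodesic space which lies on a surface of Euler genus $g$, and let $p_0\in S$. Then there is an on-line strategy whose cost, on every nested sequence $F_1\supseteq\dots\supseteq F_n$ of nonempty closed convex sets, is at most $C_g\,\rho(p_0,F_n)$.*

The constant $C_0$ covers every Riemannian metric on the sphere, the hyperbolic plane, every polygonal domain with its shortest-path metric, and every planar network. The constants we obtain are very large.

The theorem is restricted to nested sequences, and it has to be.

**Theorem 1.2.** *There is a proper geodesic metric $\rho$ on $\mathbf R^2$ which induces the usual topology, has exactly the usual convex sets, and satisfies $|p-q|\le\rho(p,q)\le|p-q|+9$, such that the family of line segments is not chaseable.*

Thus no property of the planar convex sets as a set system, such as the theorems of Helly, Radon and Carathéodory, implies chaseability. In the space of Theorem 1.2 nested sequences are chaseable and general ones are not. Between the two we obtain the right order of growth: against off-line solutions which move at most $m$ times, the best ratio valid for all proper geodesic spaces on a given surface is $\Theta(m)$.

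We first explain why two natural approaches to Theorem 1.1 fail. The greedy strategy moves to the nearest point of each request. Take a path $v_1\dots v_n$ with edges of length $1/2$, and join each $v_i$ to a further vertex $w$ by an edge of length 1. The subgraphs induced on $\{w,v_i,\dots,v_n\}$ are convex and nested. Starting from $v_1$, the greedy player pays $(n-1)/2$, while moving to $w$ costs 1.

In the Euclidean plane one can instead cut the current request along a few lines and so halve its diameter. In a hyperbolic disk of radius $R$ this takes order $R$ cuts, since a cut may leave half of the area. The player can therefore afford only short cuts, and must make them where the request branches. A general surface can be flat in some places and tree-like in others, with the two alternating over any number of scales. Losing even a constant factor per scale would be fatal.

Our algorithm has two layers. The outer layer maintains a ball which meets every path from $p_0$ to the request. At a cost proportional to the radius, it either finds such a ball of half the radius, or sees the off-line cost grow by a comparable amount. This reduces the problem to cutting the connection between a small ball and a distant connected set. On a surface the geodesics between these two have a cyclic order, and the inner layer exploits that order. It works at the scale given by the difference between two quantities: the diameter of a certain set, and the least diameter attainable by splitting that set into three parts. Their sum is the potential function.

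The use of geodesics as separators in planar graphs goes back at least to Aigner and Fromme [1]. The choice of small balls in the outer layer adapts the strategy for the splitter game of Grohe, Kreutzer and Siebertz [14]; see [6] for metric versions of related ideas. The lower bound in Theorem 1.2 averages over several off-line players, as is usual for metrical task systems [5].

Section 2 treats the inner layer, and uses no topology. Section 3 proves Theorem 1.1. Section 4 proves Theorem 1.2 and discusses sequences that are not nested, graphs, and dimension three.

## 2. Chasing a Fan of Geodesics

### 2.1. *Conventions*

In Sections 2 and 3, $S$ is a proper geodesic space, and the requests are closed, convex and nested. A convex set contains every geodesic between two of its points. $B(y,r)$ is the closed ball.

**Lemma 2.1.** *Let $C\ge1$. Suppose that for every finite family $\mathscr K$ of closed convex sets there is a $C$-competitive strategy for the nested sequences from $\mathscr K$. Then there is one for all nested sequences.*

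*Proof.* A $C$-competitive strategy assigns to each nested sequence $F_1,\dots,F_n$ a point of the nonempty compact set $F_n\cap B(p_0,C\rho(p_0,F_n))$. The product of these sets is compact. Competitiveness on one sequence is a closed condition. Finitely many such conditions involve finitely many requests, so they can be met together. Hence all can be met together. □

From now on the requests come from a known finite family $\mathscr K$. None of our cost bounds will depend on $\mathscr K$.

The player may make extra moves between requests, since omitting them only lowers the cost. The *current request*, always written $F$, is the one revealed and not yet served. A *procedure* serves some requests, possibly none, and then stops and hands the current request to the next procedure. If the sequence ends during a procedure, the cost bound of that procedure still applies.

Our basic procedure is to *sweep* a path $Q$. The player goes to one end of $Q$ and walks along it, serving each request at the first point of $Q$ which belongs to that request. The sweep stops when $F\cap Q=\emptyset$. By nestedness the player never walks backward, so the walk costs at most the length of $Q$. All later requests miss $Q$.

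### 2.2. *Fans*

Fix $y\in S$ and $r>0$, and call $h(z)=\rho(y,z)$ the *height* of $z$. We parametrize geodesics starting at $y$ by height.

**Definition 2.2.** A *fan* is a sequence $P_1,\dots,P_n$ of geodesics of length $40r$ starting at $y$ with the following property. Whenever $i\le j\le k$ and $2r\le\tau\le18r$, every geodesic from $P_i(\tau)$ to $P_k(\tau)$ meets $P_j$. An index $j$ is *alive* if $P_j[2r,40r]\subseteq F$.

Fix a *level* $\tau\in[2r,18r]$, and write $t_j=P_j(\tau)$ and $d(i,k)=\rho(t_i,t_k)$.

**Lemma 2.3.** *Let $i\le j\le k$. Let $\gamma$ be a geodesic from $t_i$ to $t_k$ with midpoint $c$, let $q\in\gamma\cap P_j$, and put $w=|h(q)-\tau|$. Then*

1. *$d(i,j)\le d(i,k)$ and $d(j,k)\le d(i,k)$;*
2. *$d(i,j)+d(j,k)\le d(i,k)+2w$;*
3. *$\rho(q,c)+w\le d(i,k)/2$.*

*Proof.* We have $\rho(q,t_j)=w$, so $d(i,j)\le\rho(t_i,q)+w$ and $d(j,k)\le w+\rho(q,t_k)$. Adding these gives (2). Since $h$ is 1-Lipschitz, $w\le\min(\rho(q,t_i),\rho(q,t_k))$. This gives (1) and (3). □

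By (1), the diameter of a set of indices with respect to $d$ is the distance between its first and last members.

Let $A\ne\emptyset$ be the set of alive indices, with first member $a$ and last member $b$. The *state* consists of $A$ and the following data:

- the diameter $\delta=d(a,b)$;
- the least number $\delta^*$ such that $A$ can be split into at most three blocks of consecutive members, each of diameter at most $\delta^*$;
- a geodesic $\gamma$ from $t_a$ to $t_b$, and its midpoint $c$.

By convexity $\gamma\subseteq F$. At a fixed level, neither $\delta$ nor $\delta^*$ increases as $A$ shrinks. We call the state *low* if $\delta>0$ and $h(c)\le\tau-\delta/4$.

Geodesics with nearby ends can be far apart. Nevertheless, the midpoints of low states move slowly.

**Lemma 2.4.** *Consider two low states at the same level, with primes marking the later one. Then*
$$\rho(c,c')\le16(\delta-\delta'^*).$$

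*Proof.* Put $e=\delta-\delta'^*\ge0$. Since $\rho(c,c')\le2\delta$, we may assume $e<\delta/8$.

Let $j$ be the first member of $A'$ with $d(a',j)\ge\delta'^*$. Then also $d(j,b')\ge\delta'^*$, for otherwise splitting $A'$ just before $j$ would give blocks of diameter less than $\delta'^*$. By Lemma 2.3(1), $d(a,j)$ and $d(j,b)$ are at least $\delta'^*$ as well.

Choose $q\in\gamma\cap P_j$ and $q'\in\gamma'\cap P_j$. By Lemma 2.3(2) and (3), both $|h(q)-\tau|$ and $|h(q')-\tau|$ lie in $[\delta/2-e,\ \delta/2]$, and
$$\rho(q,c)\le e,\qquad \rho(q',c')\le e.$$
Both states are low, and $\delta'\ge\delta-e>4e$. So $q$ and $q'$ both have height less than $\tau$. As they lie on $P_j$, it follows that $\rho(q,q')\le e$. Hence $\rho(c,c')\le3e$. □

### 2.3. *Algorithm and Analysis*

The algorithm starts at level $\tau=2r$, where $\delta\le4r$. If no index is alive, it stops. If $\delta=0$, it sweeps the single point $t_a$, after which no index is alive. Otherwise it moves to $c$, performs one of the following two steps, and recomputes the state.

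*A round, performed when the state is low.* Put $s=\delta-\delta^*$, and call a set of indices *small* if its diameter is less than $\delta-2s$. Split $A$ into two or three nonempty blocks of diameter at most $\delta^*$. For the last member $m$ of each block other than the final block, mark

- $m$ itself;
- the last $m^-\in A$ with $m^-\le m$ and $d(m^-,m)\ge\delta-2s$, if there is one;
- the first $m^+\in A$ with $m^+\ge m$ and $d(m,m^+)\ge\delta-2s$, if there is one.

For each of the at most six marked indices $j$, sweep the shortest subarc of $P_j$ containing $P_j\cap B(c,34s)$, if this set is nonempty. Then return to $c$. The round costs $O(s)$.

**Lemma 2.5.** *If the state after a round is again low, then $A'\ne A$ and*
$$\delta'+\delta'^*\le\delta+\delta^*-s.$$

*Proof.* If $A'$ lies in one block, then $A'\ne A$ and $\delta'\le\delta^*=\delta-s$, and we are done. Otherwise $a'\le m<b'$ for one of the indices $m$ above. We show that then
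$$\delta'^*<\delta-2s=\delta^*-s,\tag{2.1}$$
which gives both assertions.

Suppose (2.1) fails. Then $\rho(c,c')\le32s$ by Lemma 2.4. Let $j\in[a',b']$ be marked, and let $q\in\gamma'\cap P_j$. Since $q$ lies in the current request, $\rho(q,c)>34s$, and so $\rho(q,c')>2s$. Lemma 2.3(3) and (2) give
$$d(a',j)+d(j,b')<2\delta'-4s\le2(\delta-2s).$$
Therefore:

(∗) for each marked $j\in[a',b']$, one of the intervals $[a',j]$ and $[j,b']$ is small.

Apply (∗) to $m$, and suppose that $[m,b']$ is small. The other case is symmetric, with $m^+$ in place of $m^-$. If $[a',m]$ is small too, then $A'$ splits into two small blocks. If it is not, then $m^-$ exists and $a'\le m^-<m$. The interval $[m^-,b']$ contains $m$, so it is not small, and (∗) shows that $[a',m^-]$ is small. The set $A\cap(m^-,m]$ is small by the choice of $m^-$.

In either case $A'$ splits into at most three small blocks. This is (2.1), a contradiction. □

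*A change of level, performed when $\delta>0$ and the state is not low.* A point $z\in\gamma$ at distance $x$ from the nearer end satisfies $\tau-h(z)\le\min(x,\ 3\delta/4-x)$. Hence
$$\tau-3\delta/8\le h(z)\le\tau+\delta/2\qquad\text{for all }z\in\gamma.\tag{2.2}$$
Cut $\gamma$ into eight arcs of equal length. For each $j\in A$ choose $q_j\in\gamma\cap P_j$, and assign $j$ to an arc containing $q_j$. For the first and the last index $j$ assigned to each arc, sweep $P_j[\tau-\delta/2,\tau+\delta/2]$. These paths lie within $2\delta$ of $c$, so the cost is $O(\delta)$.

The swept indices are no longer alive. No two alive indices lie on opposite sides of a swept index $j$: the geodesic between their points at level $\tau$ would lie in $F$, and by Lemma 2.3(3) it would meet the swept part of $P_j$. So if any indices remain alive, they all lie between the first and last indices, $i$ and $k$, assigned to one arc.

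Let $h_0$ be the height of the midpoint of this arc, and take $\tau'=\max(\tau,h_0)$ as the new level. By (2.2), $\tau'\le\tau+\delta/2$, and the heights of $q_i$ and $q_k$ are within $3\delta/8$ of $\tau'$. Hence
$$\rho\big(P_i(\tau'),P_k(\tau')\big)\le\tfrac38\delta+\tfrac18\delta+\tfrac38\delta=\tfrac78\delta.\tag{2.3}$$

**Theorem 2.6.** *For any fan, the above algorithm, started at $y$, costs $O(r)$, and when it stops no index is alive.*

*Proof.* The changes of level divide the algorithm into phases $0,1,2,\dots$. By induction, using (2.3) and Lemma 2.3(1), phase $\nu$ begins with diameter at most $\Delta_\nu=4r(7/8)^\nu$, at a level at most $2r+\sum_{\mu<\nu}\Delta_\mu/2<18r$. So the level always stays in the range allowed by Definition 2.2.

Consider a round which is followed by another round. By Lemma 2.4, its cost together with the move to the next midpoint is at most
$$O(s)+16(\delta-\delta'^*)=O(s)+16(\delta^*-\delta'^*).$$
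By Lemma 2.5, this is at most a constant times the decrease in $\delta+\delta^*$. So all such rounds of phase $\nu$ cost $O(\Delta_\nu)$ in total.

The rest of the phase consists of at most one round, one change of level or final sweep, and the moves connecting these to each other and to the next phase. These also cost $O(\Delta_\nu)$. The initial move from $y$ costs $O(r)$, and $\sum\Delta_\nu=O(r)$.

Finally, the number of steps is finite, because $A$ shrinks in each change of level and in each round followed by another round. □

## 3. Chasing on a Surface

We now assume that $S$ lies on a surface $\Sigma$ of Euler genus $g$. We identify compact subsets of $S$ with their images in $\Sigma$.

### 3.1. *Topological Preliminaries*

We use three standard facts.

- A finite tree embedded in $\Sigma$ can be made polygonal by a homeomorphism (see [16]). It then has a disk neighborhood, which gives its leaves a cyclic order.
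- The mod 2 intersection number of two closed curves depends only on their classes in $H_1(\Sigma;\mathbf Z_2)$.
- Under any continuous map of the complete graph $K_5$ into the plane, some two edges with no common vertex have intersecting images. This is the van Kampen–Flores theorem (see [15]).

For points $p,p'$ of a tree $T$, let $T[p,p']$ be the arc of $T$ joining them.

**Lemma 3.1.** *Let $T\subseteq\Sigma$ be a finite tree, and let $a,u,b,v$ be distinct leaves in this cyclic order. Let $\omega$ be a path from $b$ to $a$ such that the closed curve $Z$ formed by $T[a,b]$ and $\omega$ is null-homologous mod 2. Let $p$ and $p'$ lie in the components of $T\setminus T[a,b]$ containing $u$ and $v$ respectively, and suppose that $T[p,p']$ misses $\omega$. Then every path from $p$ to $p'$ meets $Z$.*

*Proof.* Suppose a path misses $Z$, and close it up with $T[p,p']$ to form a curve $J$. Then $J$ meets $Z$ only in $T[p,p']\cap T[a,b]$, which is a point or an arc in the interior of both tree arcs. By the cyclic order, $J$ arrives there from one side of $T[a,b]$ and leaves on the other side. So the intersection number of $J$ and $Z$ is odd, which is impossible. □

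**Lemma 3.2.** *For each $\varepsilon>0$ there is an $N=N(\varepsilon,g)$ with the following property. Let $L>0$, let $u_1,\dots,u_N\in S$, and for $i<j$ let $Q_{ij}$ be a geodesic from $u_i$ to $u_j$ of length at most $L$. Then $\rho(Q_{ij},Q_{kl})\le\varepsilon L$ for some $i<j<k<l$.*

Here the distance between two sets is the least distance between their points.

*Proof.* Suppose not. Parametrize the geodesics by $[0,1]$ at constant speed, and let $n=\lceil4/\varepsilon\rceil$. Call two points *close* if their distance is at most $\varepsilon L/4$. If two of the geodesics, $Q$ and $Q'$, intersect, then $Q(\alpha)$ and $Q'(\beta)$ are close for some $\alpha,\beta\in\{0,1/n,\dots,1\}$.

Color each quadruple $i<j<k<l$ as follows. For each of the pairs $(Q_{il},Q_{jk})$ and $(Q_{ik},Q_{jl})$, record whether it intersects, and if so record such an $(\alpha,\beta)$. If $N$ is large, Ramsey's theorem gives $5g+7$ indices all of whose quadruples have the same color. Renumber them $1,2,\dots$.

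If the pairs $(Q_{il},Q_{jk})$ intersect, then $Q_{16}(\alpha)$ is close to both $Q_{23}(\beta)$ and $Q_{45}(\beta)$. This contradicts $\rho(Q_{23},Q_{45})>\varepsilon L$. If the pairs $(Q_{ik},Q_{jl})$ intersect, then consecutive points in the list
$$Q_{13}(\alpha),\quad Q_{27}(\beta),\quad Q_{16}(\alpha),\quad Q_{57}(\beta),\quad Q_{46}(\alpha)$$
are close. This contradicts $\rho(Q_{13},Q_{46})>\varepsilon L$.

So among these indices, any two geodesics with no common index are disjoint. Taking $g+1$ disjoint groups of five indices, we get $g+1$ maps of $K_5$ with pairwise disjoint images. Choose disjoint compact connected subsurfaces containing these images. By the van Kampen–Flores theorem none of them is planar. So each carries two homology classes, possibly equal, with odd intersection number. Classes from different subsurfaces have intersection number zero. Hence $\dim H_1(\Sigma;\mathbf Z_2)\ge g+1$, a contradiction. □

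### 3.2. *Cutting Off a Small Ball*

We say that a ball *screens* $F$ if it meets every path in $S$ from $p_0$ to $F$. It then screens all later requests.

**Proposition 3.3.** *For any $y\in S$ and $r>0$ there is a procedure, starting at $y$ and costing $O(2^gr)$, such that when it stops, either $F$ misses $B(y,r)$ or $B(y,40r)$ screens $F$.*

*Proof.* Heights are measured from $y$. We may assume $p_0\notin B(y,40r)$. Let $U$ be the path component of $S\setminus B(y,40r)$ containing $p_0$. Balls in $S$ are path connected, so $U$ is open and its boundary points have height $40r$. Call a set $K\in\mathscr K$ *long* if it meets both $B(y,r)$ and $U$. We must reach a request which is not long.

*The tree.* For each long $K$, take a geodesic from a point $u_K\in K\cap B(y,r)$ to a point of $K\cap U$. Let $\pi_K$ be its initial part, up to its first point $o_K$ in the closure of $U$. Then $\pi_K\subseteq K$, $\pi_K$ misses $U$, and $h(o_K)=40r$.

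Let $o_1,o_2,\dots$ be the distinct points among the $o_K$. Choose geodesics $P_j$ from $y$ to $o_j$ whose union is a tree $T$. To do this, add them one at a time, following a geodesic from $o_j$ toward $y$ until it first meets the tree built so far, and continuing in that tree. The $o_j$ are leaves of $T$.

Join each $o_j$ to $p_0$ by a path $\omega_j$ consisting of a very short geodesic from $o_j$ to a point of $U$, followed by a path in $U$. Since $\mathscr K$ is finite, we can arrange the following.

(†) The path $\omega_j$ stays above height $39r$, and it misses every $P_k$ and every $\pi_K$ which does not contain $o_j$.

Sort the indices $j$ into at most $2^g$ *classes*, according to the mod 2 homology class of the loop formed by $P_j$, $\omega_j$ and a fixed path from $p_0$ to $y$. If $a$ and $b$ are in the same class, then $T[o_a,o_b]$, $\omega_b$ and $\omega_a$ form a null-homologous curve, as Lemma 3.1 requires.

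We treat the classes in turn. For each, at cost $O(r)$, we ensure that no request from then on is a long set $K$ whose point $o_K$ has its index in that class. This proves the proposition. Fix a class, and number its members $1,\dots,n$ in the cyclic order of the leaves.

*First step.* Sweep $P_1$. We claim that the geodesics $P_j$ of the class which now satisfy $P_j[2r,40r]\subseteq F$ form a fan.

Let $1<i<j<k$ be three such indices, let $\tau\in[2r,18r]$, and let $\gamma$ be a geodesic from $p=P_i(\tau)$ to $p'=P_k(\tau)$. It lies in $F$, so it misses $P_1$. Its length is at most $2\tau$, so its height never exceeds $36r$. By (†), both $\gamma$ and $T[p,p']$ miss $\omega_1\cup\omega_j$. If $\gamma$ missed $P_j$, then $p$ and $p'$ would lie in the components of $T\setminus T[o_1,o_j]$ containing $o_i$ and $o_k$, and $\gamma$ would contradict Lemma 3.1. This proves the claim.

Run the algorithm of Theorem 2.6 on this fan, and let $\tilde F$ be the current request when it stops. No member $j$ of the class has $P_j[2r,40r]\subseteq\tilde F$.

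*Second step.* If $\tilde F$ misses $B(y,r)$, we are done. Otherwise choose $u\in\tilde F\cap B(y,r)$. Let $I$ be the set of members $j$ of the class for which $P_j[0,2r]$ misses $\tilde F$. If $o_j\in\tilde F$, then $j\in I$, since otherwise convexity would give $P_j[2r,40r]\subseteq\tilde F$. So if $|I|\le2$, it suffices to sweep $P_j$ for each $j\in I$.

Suppose $|I|\ge3$. The point $u$ is not on the tree $\bigcup_{j\in I}P_j$. Attach it to this tree as a new leaf, by following a geodesic from $u$ toward $y$ until it meets the tree. Call the result $T'$. Let $o_a$ and $o_b$ be the two neighbors of $u$ in the cyclic order of the leaves $u$ and $o_j$, $j\in I$, of $T'$. Sweep $P_a$ and $P_b$.

Suppose that some request $K$ from now on is long, with $o_K=o_k$ for a member $k$ of the class. Then $k\in I\setminus\{a,b\}$. Consider the path from $u$ to $o_k$ which follows a geodesic to $u_K$ and then follows $\pi_K$.

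Its first part lies in $\tilde F$ and has height at most $2r$, so it misses $P_a$, $P_b$, $\omega_a$ and $\omega_b$. Its second part lies in $K$, so it misses $P_a$ and $P_b$, and by (†) it also misses $\omega_a$ and $\omega_b$. By (†) again, $T'[u,o_k]$ misses $\omega_a$ and $\omega_b$. As $o_a,u,o_b,o_k$ are in cyclic order, this contradicts Lemma 3.1. □

### 3.3. *The General Algorithm*

The player stays at $p_0$ until a request fails to contain $p_0$. After that the algorithm proceeds in *stages*. A stage has a center $z$ and a radius $D>0$, and at its beginning
$$B(z,D)\text{ meets }F\text{ and screens }F.\tag{3.1}$$
The first stage has $z=p_0$ and $D=\rho(p_0,F)$.

A stage begins by serving the current request at a point of $B(z,D)$. So there are no more stages than requests. Put $r=D/80$, and do the following for $j=1,2,\dots$.

1. If $F$ misses $B(z,10D)$, end the stage with an *expansion*. The next stage has center $z$ and radius $\rho(z,F)$.
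2. Otherwise choose $u_j\in F\cap B(z,10D)$. For each $i<j$ choose a geodesic $Q_{ij}$ from $u_i$ to $u_j$, and take the 1601 points dividing it into 1600 equal parts. These parts have length at most $r$.
3. For each of these points $y$ in turn, run the procedure of Proposition 3.3 for $y$ and $r$. If it stops with $F$ still meeting $B(y,r)$, end the stage at once with a *contraction*. The next stage has center $y$ and radius $40r=D/2$.

Both endings preserve (3.1).

*Proof of Theorem 1.1.* We first bound the cost of a stage. If step 3 is completed for $j$, then $F$ misses all the balls $B(y,r)$ used in it. So $\rho(Q_{ij},F)>r/2$ for every $i<j$. If $j<k<l$, then $u_k$ and $u_l$ lie in this $F$, and by convexity so does $Q_{kl}$. Therefore
$$\rho(Q_{ij},Q_{kl})>D/160\qquad\text{whenever }i<j<k<l.$$
These geodesics have length at most $20D$. By Lemma 3.2, fewer than $N(1/3200,g)$ points $u_j$ are chosen. All the points $y$ lie in $B(z,20D)$. So the stage, including the move to the next center, costs at most $C'_gD$, where $C'_g$ depends only on $g$.

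It remains to sum the radii. The quantity $f=\rho(p_0,F)$ never decreases, and it is at most $\rho(p_0,F_n)$. Consider a stage which ends with an expansion to radius $D'>10D$. At its beginning, (3.1) gives $f\le\rho(p_0,z)+D$. At its end, a shortest geodesic from $p_0$ to $F$ passes through $B(z,D)$, so
$$f\ge(\rho(p_0,z)-D)+(D'-D).$$
Thus $f$ grows during the stage by at least $D'-3D\ge D'/2$.

Consequently the first radius and the radii produced by expansions add up to at most $2\rho(p_0,F_n)$. Each contraction halves the radius, so the radii of all stages add up to at most $4\rho(p_0,F_n)$. The strategy is therefore $4C'_g$-competitive on the nested sequences from $\mathscr K$, and Lemma 2.1 completes the proof. □

## 4. Further Remarks and Consequences

### 4.1. *A Plane in Which Segments Are Not Chaseable*

*Proof of Theorem 1.2.* Let $\varphi(t)=\min(3,\max(-2,t))$, and define
$$f_i(x,y)=\frac{\varphi\big(x-i+(i!)^2y\big)}{i!},\qquad \rho(p,q)=|p-q|+\sum_{i\ge1}|f_i(p)-f_i(q)|.$$
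The series converges uniformly, and its sum is at most $5\sum 1/i!<9$. So $\rho$ is a proper metric inducing the usual topology.

Each $f_i$ is monotone along every line, so $\rho$ is additive along segments. Conversely, equality in the triangle inequality for $\rho$ forces equality for its Euclidean term. Hence the geodesics of $\rho$ are the segments, and its convex sets are the usual ones.

Fix $N$ and any on-line strategy. Put
$$E=[N,2N]\times\{0\},\qquad E_i=[N,2N]\times\{(i!)^{-2}\}.$$
Request $E$, and then repeat the following *block* many times. Let $i$ be an integer nearest to the player's $x$-coordinate, and request $E_i,E,E_i,E,\dots$, making $2\cdot i!$ requests in all.

The player pays at least 1 in each block. This is clear if the $x$-coordinate ever differs by 1 or more from its value at the start of the block. Otherwise the argument of $\varphi$ in $f_i$ stays in $[-3/2,5/2]$, where $\varphi$ is the identity. Then a step which changes $x$ by $\xi$ costs at least $|\xi|+|\xi\pm1|/i!\ge1/i!$.

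Now consider $N+1$ off-line players, one for each integer $k\in[N,2N]$, where player $k$ keeps $x=k$. In a block with index $i$, the term $f_i$ costs player $k$ at most 2, and costs nothing if $|k-i|\ge3$. Since $f_j$ is $j!$-Lipschitz in $y$ and varies by at most $5/j!$, all the other terms together cost player $k$ at most
$$2\cdot i!\left(\frac1{(i!)^2}+\sum_{j<i}\frac{j!}{(i!)^2}+\sum_{j>i}\frac5{j!}\right)=O(1/N).$$
So the off-line players together pay $O(1)$ per block. The best of them pays on average $O(1/N)$ per block, apart from the first move. The competitive ratio is therefore $\Omega(N)$ for every $N$, even if an additive constant is allowed. □

### 4.2. *Sequences Which Are Not Nested*

A nested sequence has an optimal solution which moves at most once. For general sequences, the number of off-line moves governs the ratio.

**Corollary 4.1.** *Let $S$ be as in Theorem 1.1, and let $m\ge1$. There is an on-line strategy, depending on $m$, whose cost on any sequence of closed convex sets is at most $8C_g(m+1)$ times the cost of any solution which moves at most $m$ times. No ratio below $m$ holds for all planar networks.*

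*Proof.* Let $W$ be the least cost of a solution with at most $m$ moves for the requests so far. We may assume that such a solution exists. Stay at $p_0$ while $W=0$. Afterward let $R$ be the least integer power of 2 with $R\ge W$.

Start a new *period* whenever $R$ changes, or the new request would make the intersection of the period's requests miss $B(p_0,R)$. In each period run the strategy of Theorem 1.1 from $p_0$ on the running intersections. Including the return to $p_0$, a period costs at most $2C_gR$.

Fix a value of $R$. At the last time it is in force, some solution with at most $m$ moves lies entirely in $B(p_0,R)$. This solution must move between the first requests of any two consecutive periods with that value. So there are at most $m+1$ such periods. The values of $R$ add up to at most $4W$, which gives the upper bound.

For the lower bound, join vertices $v$ and $w$ by $m+1$ paths, each with three edges of lengths $1,\varepsilon,1$. Let $V_i$ be the union of the edges at $v$ except the one on path $i$, and define $W_i$ in the same way at $w$. These sets are convex. Start at $v$ and make $m$ requests, alternately of the forms $W_i$ and $V_i$, where path $i$ contains the player. Each request costs the player at least 1. Some path is never excluded, and on it all the requests can be served at total cost $1+m\varepsilon$. □

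### 4.3. *Graphs and Higher Dimensions*

Theorem 1.1 also applies when the player must stay on the vertices of a graph.

**Corollary 4.2.** *Let $G$ be a finite connected graph with positive edge lengths which embeds in a surface of Euler genus $g$. In the shortest-path metric on the vertices of $G$, nested convex sets can be chased with ratio $C_g$.*

*Proof.* Regard the edges as intervals. Enlarge each request by adding the edges with both ends in it. The enlarged set is convex, because a geodesic between two of its points consists of parts of added edges and a shortest path between two requested vertices.

Simulate the strategy of Theorem 1.1, moving along geodesics, and stand at the last vertex which the simulated player has visited. This vertex is in the request, and the cost is at most that of the simulation. □

Theorem 1.1 has no analogue in dimension three.

**Proposition 4.3.** *For every $n$ there is a proper geodesic metric on $\mathbf R^3$, inducing the usual topology, in which no strategy for nested convex sets has ratio less than $n$.*

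*Proof.* Let $\Gamma\subseteq\mathbf R^3$ be a polygonal copy of $K_{2n+1}$. Let $d$ be the path metric on $\Gamma$ obtained by rescaling each edge to length 1. Choose $M$ with $d(u,v)\le M|u-v|/2$ for all $u,v\in\Gamma$, and put
$$\rho(p,q)=\min\Big(M|p-q|,\ \min_{u,v\in\Gamma}\big(M|p-u|+d(u,v)+M|v-q|\big)\Big).$$
This is a geodesic metric, bi-Lipschitz equivalent to the Euclidean one. It agrees with $d$ on $\Gamma$, and no point outside $\Gamma$ lies between two points of $\Gamma$. Hence the complete subgraphs of $\Gamma$ are convex.

Start at a vertex. At each of $n$ steps, delete from the current complete subgraph both ends of an edge containing the player, and request what remains. Each step costs the player at least 1, while moving to the last remaining vertex costs 1. □

Complete graphs show in the same way that the ratio in Corollary 4.2 must grow with the genus. They may be the only obstruction in graphs.

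**Conjecture 4.4.** *For every $k$, nested convex sets in weighted graphs with no $K_k$ minor can be chased with a ratio depending only on $k$.*

The convex sets of these graphs have bounded Helly number [12]. Our proof does not reach them, because Proposition 3.3 needs the cyclic order supplied by a surface. Theorem 1.2 also leaves open whether the suggestion of Friedman and Linial is correct for nested sequences.

**Question 4.5.** Suppose that the closed convex sets of a proper geodesic space have finite Helly number. Can nested sequences of them be chased competitively?
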